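# The Number of Evaluation Points Needed to Regularize a System of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Buong regularize one monotone problem together with any finite number of inverse strongly monotone equations by evaluating all the mappings at a single unknown point. We ask how many points are needed for $k$ equations that are only monotone and hemicontinuous. We allow any regularized problem that involves the mappings only through their values at $m$ points. In an infinite-dimensional Hilbert space, convergence to the least-norm solution of every consistent system is possible exactly when $m\ge k$. The same threshold holds for convergence to the solution set under noisy right-hand sides. In $\mathbb R^d$ we consider convergent methods whose outputs have norm at most a fixed multiple of the norm of the least-norm solution. For these, the least $m$ is $\min\{k,r\}$ or $\min\{k,r+1\}$, where $r\approx\sqrt{2d}$ is the largest integer with $r(r+3)/2\le d$.

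## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The orthogonal projection onto a closed subspace $W$ is $P_W$.

*Definition 1.1.* A mapping $A:K\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in K$. It is hemicontinuous if it is weakly continuous on each segment in $K$. It is $\lambda$-inverse strongly monotone, where $\lambda>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2\qquad\forall x,y\in K. \tag{1.1}$$

A bounded linear operator $L$ is skew if $L^*=-L$. Skew operators are monotone.

Let $VI(K,A)$ be the set of $u\in K$ such that $\langle Au,v-u\rangle\ge 0$ for all $v\in K$. Take monotone hemicontinuous mappings $A_1,\dots,A_k$ and $\lambda_l$-inverse strongly monotone mappings $B_l$, $l=1,\dots,N$, from $K$ into $H$. Put $B=\sum_lB_l$ and

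$$\Omega=\bigcap_{i=1}^kVI(K,A_i)\cap\bigcap_{l=1}^NB_l^{-1}(0). \tag{1.2}$$

This set is closed and convex. If it is nonempty, we denote its element of least norm by $u^*$. Kim and Buong treated the case $k=1$.

**Theorem 1.2** (see [1, Theorem 2.4(i), (ii)] and its proof). *Let $k=1$, $0<\mu<1$ and $\Omega\neq\emptyset$. For each $\alpha>0$, the set $VI(K,A_1+\alpha^\mu B+\alpha I)$ consists of one point $u_\alpha$. Moreover, $\|u_\alpha\|\le\|u^*\|$, and $u_\alpha\to u^*$ as $\alpha\to0$.*

Here $N$ is arbitrary, but only one mapping may be merely monotone. Related results have similar restrictions. The extragradient method of [2] also treats one monotone mapping together with inverse strongly monotone ones. The mappings are potential in [3, 4], and inverse uniform accretivity is used in [5].

Some restriction is needed, since a sum of monotone mappings can have more zeros than its terms have in common (see [6, Example 2.5]). For instance, let $a,b\in\mathbb R^3$ be orthonormal, and put

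$$y=a+b,\qquad A_1x=a\times(x-y),\qquad A_2x=b\times(x-y). \tag{1.3}$$

The only common zero is $y$. The solution of $A_1u+\alpha^\mu A_2u+\alpha u=0$ is orthogonal to $c=a+\alpha^\mu b$. Hence $\|u-y\|\ge\langle y,c\rangle/\|c\|\ge1$ for all $\alpha$ and $\mu$.

Such an example rules out one formula. It leaves open whether a different, possibly nonlinear, regularized equation works, or a system with a few auxiliary unknowns. We treat all these possibilities together.

Let $\mathcal M_k$ be the set of systems $\mathbf A=(A_1,\dots,A_k)$ of monotone hemicontinuous mappings from $H$ into $H$. Let $S(\mathbf A)$ be the set of common zeros, which is (1.2) for $K=H$ and $N=0$. We call $\mathbf A$ consistent if $S(\mathbf A)\ne\emptyset$, and then write $u^*(\mathbf A)$ for its least-norm solution.

*Definition 1.3.* A method $R$ assigns a set $R_\alpha(\mathbf A)\subset H$ to each $\alpha>0$ and $\mathbf A\in\mathcal M_k$. It is an *$m$-point method* if, whenever $u\in R_\alpha(\mathbf A)$, there is a set $\Gamma\subset H$ of at most $m$ points such that

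$$\mathbf A'\in\mathcal M_k,\quad \mathbf A'=\mathbf A\text{ on }\Gamma\quad\Longrightarrow\quad u\in R_\alpha(\mathbf A'). \tag{1.4}$$

We call $\Gamma$ a witness for $u$.

Thus any equations or inequalities relating $\alpha$, the output $u$, unknown points $x_1,\dots,x_m$ and the $km$ vectors $A_ix_j$ define an $m$-point method. No linearity, continuity or computability is required. For $K=H$, the regularized problem in Theorem 1.2 uses one point.

We write $R_\alpha(\mathbf A)\to y$ if $R_\alpha(\mathbf A)\neq\emptyset$ for all small $\alpha$, and $u_n\to y$ whenever $\alpha_n\to0$ and $u_n\in R_{\alpha_n}(\mathbf A)$. The notation $R_\alpha(\mathbf A)\rightharpoonup y$ is defined in the same way. For $\xi\in H^k$, put $|\xi|=\max_i\|\xi_i\|$, and let $\mathbf A+\xi$ be the system $x\mapsto A_ix+\xi_i$.

*Definition 1.4.* A method $R$ is

(i) *convergent* if $R_\alpha(\mathbf A)\to u^*(\mathbf A)$ for every consistent $\mathbf A$;

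(ii) *regularizing* if, for every consistent $\mathbf A$, the sets $R_\delta(\mathbf A+\xi)$ are nonempty for all small $\delta$ and all $|\xi|\le\delta$, and

$$\lim_{\delta\to0}\ \sup\{\operatorname{dist}(u,S(\mathbf A)):\ u\in R_\delta(\mathbf A+\xi),\ |\xi|\le\delta\}=0; \tag{1.5}$$

(iii) *norm bounded* if there is $C>0$ such that $\|u\|\le C\|u^*(\mathbf A)\|$ for all $\alpha$, all consistent $\mathbf A$ and all $u\in R_\alpha(\mathbf A)$.

In (ii) the parameter is the noise level, and no particular solution has to be selected. Property (iii) is a weaker form of the norm estimate in Theorem 1.2.

We prove that, if $\dim H=\infty$, a convergent $m$-point method exists if and only if $m\ge k$. The same holds for regularizing methods (Theorems 2.2, 2.4 and 2.6). Thus each merely monotone mapping costs one point, while further inverse strongly monotone mappings cost none. In particular, no one-point problem extends Theorem 1.2 to two monotone mappings in such a space. The lower bounds use only continuous affine systems.

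If $\dim H=d<\infty$, the number of points stays bounded as $k$ grows. Put

$$r(d)=\max\{r\in\mathbb Z:\ r(r+3)/2\le d\}=\Big\lfloor\frac{\sqrt{8d+9}-3}{2}\Big\rfloor. \tag{1.6}$$

The least $m$ for which a convergent, norm bounded $m$-point method exists is $\min\{k,r(d)\}$ or $\min\{k,r(d)+1\}$ (Theorem 2.9). The upper bound follows from a Helly-type statement about nonlinear monotone mappings. If a compact convex set contains no solution of a consistent system, then it already contains no common zero of some $r(d)+1$ positive combinations of the mappings (Theorem 2.8).

The sufficiency of $k$ points is not a new idea. It is essentially Theorem 1.2 in Pierra's product space [7], and a similar embedding of ill-posed systems appears in [8]. Our contributions are the lower bounds and the finite-dimensional results.

The closest lower bounds that we know are the minimal lifting theorems of Ryu [9] and of Malitsky and Tam [10]. They concern zeros of a sum, and fixed point schemes built from linear operations and one evaluation of each resolvent. They do not address least-norm selection or stability. Like those authors, we replace a system by another one that agrees with it at the points used. Doing so repeatedly in fresh orthogonal directions is the resisting oracle idea of Nemirovsky and Yudin [11]. The proof of Theorem 2.8 uses a convexity argument of Passty [12] (see [6, Theorem 3.3]) and the rank reduction of Barvinok [13] and Pataki [14]. The related linear algebra of affine spaces of matrices of large rank is studied in [15].

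## 2. Main Results

We use the following standard facts.

**Proposition 2.1** (see [16, 17]). *Let $A:K\to H$ be monotone and hemicontinuous.*

(i) *A point $u\in K$ lies in $VI(K,A)$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in K$.*

(ii) *For each $\alpha>0$, the set $VI(K,A+\alpha I)$ has exactly one element.*

(iii) *If $K=H$ and $\dim H<\infty$, then $A$ is continuous.*

We begin with the upper bound, in the full setting of (1.2). Fix $0<\mu<1$. We seek $x_1,\dots,x_k\in K$, with mean $\bar x=k^{-1}\sum_ix_i$, such that

$$\big\langle A_ix_i+\alpha^\mu(x_i-\bar x+Bx_i)+\alpha x_i,\ v-x_i\big\rangle\ge0\qquad\forall v\in K,\quad i=1,\dots,k. \tag{2.1}$$

**Theorem 2.2.** *Let $A_i$ and $B_l$ be as in* (1.2).

(i) *For each $\alpha>0$, problem* (2.1) *has exactly one solution.*

(ii) *If $\Omega\neq\emptyset$, then $\|\bar x\|\le\|u^*\|$, and every $x_i$ tends strongly to $u^*$ as $\alpha\to0$.*

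(iii) *Replacing each $A_i$ by $A_i+\xi_i$ changes $\bar x$ by at most $|\xi|/\alpha$ in norm.*

*Hence, for $K=H$ and $N=0$, the rule $R_\alpha(\mathbf A)=\{\bar x\}$ is a convergent, norm bounded $k$-point method, and $\delta\mapsto R_{\sqrt\delta}$ is a regularizing $k$-point method.*

*Proof.* (i) The map $(x_i)_i\mapsto(x_i-\bar x)_i$ is an orthogonal projection in $H^k$, so it is monotone. Apply Proposition 2.1(ii) on $K^k$.

(ii) We have $\langle A_ix_i,x_i-u^*\rangle\ge0$ and $\sum_i\langle x_i-\bar x,x_i-u^*\rangle=\sum_i\|x_i-\bar x\|^2$. Take $v=u^*$ in (2.1), sum over $i$ and use (1.1). This gives

$$\alpha^{\mu-1}\sum_i\Big(\|x_i-\bar x\|^2+\sum_l\lambda_l\|B_lx_i\|^2\Big)+\sum_i\|x_i\|^2\le k\langle\bar x,u^*\rangle. \tag{2.2}$$

Since $k\|\bar x\|^2\le\sum_i\|x_i\|^2$, we get $\|\bar x\|\le\|u^*\|$. It follows that the $x_i$ are bounded, and that $x_i-\bar x\to0$ and $B_lx_i\to0$ as $\alpha\to0$.

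Suppose that $\bar x\rightharpoonup u$ along a sequence $\alpha\to0$. Then $u\in K$ and $x_i\rightharpoonup u$ for each $i$. For $v\in K$, monotonicity and (2.1) give

$$\langle A_iv,v-u\rangle\ge\liminf\,\langle A_ix_i,v-x_i\rangle\ge0.$$

So $u\in VI(K,A_i)$. Also

$$\lambda_l\|B_lx_1-B_lu\|^2\le\langle B_lx_1-B_lu,x_1-u\rangle\to0,$$

so $B_lu=0$. Thus $u\in\Omega$ and $\|u\|\le\|u^*\|$, which forces $u=u^*$. Therefore $\bar x\rightharpoonup u^*$ as $\alpha\to0$. The bound $\|\bar x\|\le\|u^*\|$ makes the convergence strong.

(iii) Let $(x_i')$ solve the perturbed problem. Testing each problem with the solution of the other gives $\alpha\sum_i\|x_i-x_i'\|^2\le|\xi|\sum_i\|x_i-x'_i\|$. By the Cauchy–Schwarz inequality, $k^{-1}\sum_i\|x_i-x_i'\|\le|\xi|/\alpha$.

The last assertion follows from (i)–(iii), with the witness $\{x_1,\dots,x_k\}$. $\square$

All our lower bounds are built from one finite-dimensional system.

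**Lemma 2.3.** *Let $\nu\ge1$ be an integer, let $0<\theta<1$, and let $W$ be a Euclidean space of dimension $\nu(\nu+3)/2$. There are a unit vector $e\in W$ and skew operators $G_1,\dots,G_\nu$ on $W$ such that*

(i) $\bigcap_i\ker G_i=\{0\}$;

(ii) *for every subspace $E\subset W$ with $\dim E<\nu$, there is $\zeta\in W\setminus E$ with*

$$\langle\zeta,e\rangle=1,\qquad\|\zeta-e\|\le\theta,\qquad\langle G_ih,\zeta\rangle=0\quad\forall h\in E,\ i=1,\dots,\nu. \tag{2.3}$$

*Proof.* Euclidean spaces of equal dimension are isometric, so one model of $W$ suffices. Let $W$ consist of the pairs $(X,p)$, where $X$ is a real symmetric $\nu\times\nu$ matrix and $p\in\mathbb R^\nu$. Write $X^\circ=X-\nu^{-1}(\operatorname{tr}X)I$. Define the inner product and the operators by

$$\begin{aligned}\langle(X,p),(Y,q)\rangle&=\operatorname{tr}X\operatorname{tr}Y+\theta^2\operatorname{tr}(X^\circ Y^\circ)+p^{\mathsf T}q,\\ \langle G_i(X,p),(Y,q)\rangle&=(Xq-Yp)_i.\end{aligned} \tag{2.4}$$

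The $G_i$ are skew, and $e=(I/\nu,0)$ is a unit vector.

(i) Suppose that $Xq=Yp$ for all $(Y,q)$. Taking $Y=0$ gives $X=0$. Taking $Y=I$ then gives $p=0$.

(ii) Let $E_1=\{p:(X,p)\in E\text{ for some }X\}$ and $E_0=\{X:(X,0)\in E\}$. Then

$$\dim E_0=\dim E-\dim E_1<\nu-\dim E_1=\dim E_1^\perp.$$

As $q$ runs through an orthonormal basis of $E_1^\perp\subset\mathbb R^\nu$, the matrices $qq^{\mathsf T}$ are linearly independent. So one of them lies outside $E_0$. For this $q$, put $\zeta=(qq^{\mathsf T},0)\notin E$. Then $\langle\zeta,e\rangle=1$ and $\|\zeta-e\|^2=\theta^2(1-1/\nu)$. For $(X,p)\in E$ we have $\langle G_i(X,p),\zeta\rangle=-q_i\,q^{\mathsf T}p=0$. $\square$

We call $(W,e,G_1,\dots,G_\nu)$ a $(\nu,\theta)$-block. It remains a block if the $G_i$ are multiplied by a positive number. Note that (2.3) gives $\|\zeta\|^2\le1+\theta^2$. An operator defined on a finite-dimensional subspace of $H$ is always extended by zero on the orthogonal complement.

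The first lower bound concerns exact data, and it excludes even weak convergence.

**Theorem 2.4.** *Let $\dim H=\infty$, and let $R$ be an $m$-point method with $m<k$. There are compact skew operators $L_1,\dots,L_k$ and a vector $y\in H$ such that $R_\alpha(\mathbf A)\rightharpoonup u^*(\mathbf A)$ fails for the consistent system $A_ix=L_i(x-y)$.*

*Proof.* Assume that $R_\alpha(\mathbf A)\rightharpoonup u^*(\mathbf A)$ for every system of this form. We construct mutually orthogonal $(k,1/4)$-blocks $(H_n,e_n,G_{1,n},\dots,G_{k,n})$ in $H$, vectors $\zeta_n\in H_n$ and finite sets $\Gamma_n$. Write $P_n=P_{H_n}$. Once $\zeta_n$ and $e_{n+1}$ have been chosen, put

$$T_nx=P_nx-4\langle x,e_{n+1}\rangle\zeta_n,\qquad\text{so that}\qquad T_n^*v=P_nv-4\langle v,\zeta_n\rangle e_{n+1}. \tag{2.5}$$

At stage $n$, choose a block with $H_n$ orthogonal to $H_l$ and $\Gamma_l$ for all $l<n$. Define

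$$L_i^n=\sum_{l<n}2^{-l}T_l^*G_{i,l}T_l+2^{-n}G_{i,n},\qquad A_i^nx=L_i^n(x-e_1). \tag{2.6}$$

The operators $L_i^n$ are skew and have finite rank.

We claim that $u^*(\mathbf A^n)=e_1$. Let $L_i^nx=0$ for all $i$. For a fixed $i$, put $v_l=2^{-l}G_{i,l}T_lx\in H_l$ for $l<n$, and $v_n=2^{-n}G_{i,n}x\in H_n$. By (2.5),

$$\sum_{l\le n}v_l-4\sum_{l<n}\langle v_l,\zeta_l\rangle e_{l+1}=0.$$

Projecting successively onto $H_1,\dots,H_n$ gives $v_1=\dots=v_n=0$. This holds for every $i$, so Lemma 2.3(i) yields $P_nx=0$ and $T_lx=0$ for $l<n$. By (2.5) and descending induction, $P_lx=0$ for all $l\le n$. Thus the common kernel of the $L_i^n$ is orthogonal to $e_1$, which proves the claim.

By our assumption, there are $\alpha_n<1/n$ and $u_n\in R_{\alpha_n}(\mathbf A^n)$ with

$$\langle u_n,e_1\rangle>\tfrac12. \tag{2.7}$$

Let $\Gamma_n$ be a witness for $u_n$. The space $E_n=\operatorname{span}\{P_n(x-e_1):x\in\Gamma_n\}$ has dimension at most $m<k$. Let $\zeta_n$ be given by Lemma 2.3(ii) for $E_n$. This ends stage $n$.

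The norms $\|T_l\|$ are bounded. We take all blocks to be isometric copies of one block, so the norms $\|G_{i,l}\|$ are bounded too. Hence the series

$$L_i=\sum_{l=1}^\infty2^{-l}T_l^*G_{i,l}T_l \tag{2.8}$$

converges in norm to a compact skew operator. Put $A_ix=L_i(x-e_1)$.

Let $x\in\Gamma_n$ and $h=x-e_1$. Then $h$ is orthogonal to $H_l$ for every $l>n$. Therefore $T_lh=0$ for $l>n$, and $T_nh=P_nh\in E_n$. By (2.3) and (2.5), $T_n^*G_{i,n}T_nh=G_{i,n}h$. So $\mathbf A=\mathbf A^n$ on $\Gamma_n$, and consequently

$$u_n\in R_{\alpha_n}(\mathbf A)\qquad\text{for all }n. \tag{2.9}$$

Now consider $z=\sum_{l\ge1}4^{1-l}\zeta_l$. We have $P_lz=4^{1-l}\zeta_l$ and $\langle z,e_{l+1}\rangle=4^{-l}$, so $T_lz=0$ for all $l$. Hence $e_1-z\in S(\mathbf A)$, and

$$\|u^*(\mathbf A)\|^2\le\|e_1-z\|^2\le\frac1{16}+\frac{17}{16}\sum_{l\ge1}16^{-l}=\frac2{15}<\frac14. \tag{2.10}$$

By (2.9) and our assumption, $\langle u_n,e_1\rangle\to\langle u^*(\mathbf A),e_1\rangle<1/2$. This contradicts (2.7). $\square$

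The case $k=2$, $m=1$ shows that inverse strong monotonicity cannot be dropped from even one of the $B_l$ in Theorem 1.2, whatever one-point equation is used instead.

**Corollary 2.5.** *Let $\dim H=\infty$. There is no family of maps $\Phi_\alpha:H^3\to H$ such that, for every pair of Lipschitz monotone mappings $A_1,A_2:H\to H$ with a common zero, the equation $\Phi_\alpha(u,A_1u,A_2u)=0$ is solvable for all small $\alpha$ and its solutions converge weakly to the least-norm common zero as $\alpha\to0$.*

With noisy data, the obstruction has nothing to do with the choice among solutions. It occurs for systems whose solution is unique. Let $\mathcal L_k\subset\mathcal M_k$ be the set of systems of continuous affine monotone mappings with exactly one common zero.

**Theorem 2.6.** *Let $\dim H=\infty$, and let $R$ be an $m$-point method with $m<k$. Suppose that $R_\delta(\mathbf A)\rightharpoonup u^*(\mathbf A)$ for all $\mathbf A\in\mathcal L_k$. Then there are $\mathbf A\in\mathcal L_k$, positive numbers $\delta_n\to0$, vectors $\xi^n\in H^k$ with $|\xi^n|\le\delta_n$, and points $u_n\in R_{\delta_n}(\mathbf A+\xi^n)$ such that $\|u_n\|\to\infty$.*

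*Consequently, no $m$-point method with $m<k$ is regularizing.*

*Proof.* Put $t_n=n$, $\theta_n=2^{-n-2}/t_n$ and $\delta_0=1$. We construct mutually orthogonal finite-dimensional subspaces $F_n$, points $y_n\in F_n$, finite sets $\Gamma_n$ and numbers $\delta_n$. We also construct monotone linear operators $M_{1,n},\dots,M_{k,n}$ on $F_n$ whose common kernel in $F_n$ is $\{0\}$.

At stage $n$, choose a $(k,\theta_n)$-block $(H_n,e_n,G_{1,n},\dots,G_{k,n})$ with $H_n$ orthogonal to $F_l$ and $\Gamma_l$ for all $l<n$. Scale its operators so that

$$\|G_{i,n}\|\,(1+2/\theta_n)^2\le\delta_{n-1}. \tag{2.11}$$

Write $P_n=P_{H_n}$, and let $Q_n$ be the projection onto $(F_1+\dots+F_{n-1}+H_n)^\perp$. The system

$$A_i^nx=\sum_{l<n}M_{i,l}(x-y_l)+G_{i,n}(x-t_ne_n)+Q_nx \tag{2.12}$$

is an orthogonal direct sum. It belongs to $\mathcal L_k$, and its solution is $y_1+\dots+y_{n-1}+t_ne_n$. So there are $0<\delta_n\le\delta_{n-1}/2$ and $u_n\in R_{\delta_n}(\mathbf A^n)$ with

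$$\langle u_n,e_n\rangle>t_n/2. \tag{2.13}$$

Let $\Gamma_n$ be a witness for $u_n$. Let $\zeta_n$ be given by Lemma 2.3(ii) for $E_n=\operatorname{span}\{P_nx-t_ne_n:x\in\Gamma_n\}$. Choose a unit vector $a_n$ orthogonal to $F_1,\dots,F_{n-1}$, to $H_n$, and to $\Gamma_1,\dots,\Gamma_n$. Define $F_n=H_n\oplus\mathbb Ra_n$ and

$$\begin{aligned}T_nx&=P_nx+\theta_n^{-1}\langle x,a_n\rangle\zeta_n,\\ M_{i,n}x&=T_n^*G_{i,n}T_nx+\delta_n\langle x,a_n\rangle a_n,\\ y_n&=t_n(e_n-\zeta_n+\theta_na_n).\end{aligned} \tag{2.14}$$

Each $M_{i,n}$ maps $F_n$ into itself and vanishes on $F_n^\perp$. It is monotone, because $\langle M_{i,n}x,x\rangle=\delta_n\langle x,a_n\rangle^2$. If $x\in F_n$ and $M_{i,n}x=0$ for all $i$, this identity gives $x\in H_n$. Then $G_{i,n}x=P_nM_{i,n}x=0$ for all $i$, so $x=0$. This ends stage $n$.

From (2.3), (2.11) and $\|T_n\|\le1+2/\theta_n$ we obtain

$$T_ny_n=t_ne_n,\qquad\langle y_n,e_n\rangle=0,\qquad\|y_n\|\le2^{-n-1},\qquad\|M_{i,n}\|\le2\delta_{n-1}. \tag{2.15}$$

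Let $Q$ be the projection onto the orthogonal complement of all the $F_l$, and put

$$A_ix=\sum_{l=1}^\infty M_{i,l}(x-y_l)+Qx. \tag{2.16}$$

Since $\delta_l\le2^{-l}$, the series $\sum_lM_{i,l}$ converges in norm. So $\mathbf A\in\mathcal L_k$, and its solution is $y=\sum_ly_l$.

Let $x\in\Gamma_n$. Then $x$ is orthogonal to $a_n$ and to $F_l$ for all $l>n$. Hence $Qx=Q_nx$, and $M_{i,l}x=0$ for $l>n$. Moreover, $T_n(x-y_n)=P_nx-t_ne_n\in E_n$. So (2.3) gives

$$M_{i,n}(x-y_n)=G_{i,n}(x-t_ne_n)-2^{-n-2}\delta_na_n.$$

Comparing (2.12) with (2.16), we see that $\mathbf A^n=\mathbf A+\xi^n$ on $\Gamma_n$, where

$$\xi_i^n=2^{-n-2}\delta_na_n+\sum_{l>n}M_{i,l}y_l,\qquad\|\xi_i^n\|\le(2^{-n-2}+2^{-n})\delta_n\le\delta_n. \tag{2.17}$$

Therefore $u_n\in R_{\delta_n}(\mathbf A+\xi^n)$. Since $\langle y,e_n\rangle=0$, inequality (2.13) gives $\|u_n-y\|>t_n/2\to\infty$.

Finally, a regularizing method satisfies the hypothesis of the theorem, as one sees by taking $\xi=0$. The conclusion would then contradict (1.5). $\square$

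*Remark 2.7.* An a priori bound on the solution does not restore strong convergence. Take $t_n=1$ in the proof. Then the solutions of $\mathbf A$ and of all the $\mathbf A^n$ have norm at most $2$, and the hypothesis is used only for such systems. We still obtain $\|u_n-y\|>1/2$ for every $n$.

We now turn to finite dimension. For $w\in(0,\infty)^k$, write $A_w=\sum_iw_iA_i$ and $Z_w=A_w^{-1}(0)$. Clearly $S(\mathbf A)\subset Z_w$.

**Theorem 2.8.** *Let $H=\mathbb R^d$, let $\mathbf A\in\mathcal M_k$ be consistent, and let $D$ be a compact convex set disjoint from $S(\mathbf A)$. There are $s\le r(d)$ and $w^0,\dots,w^s\in(0,\infty)^k$ such that*

$$D\cap Z_{w^0}\cap\dots\cap Z_{w^s}=\emptyset. \tag{2.18}$$

*Proof.* After a translation we may assume that $0\in S(\mathbf A)$. The $A_i$ are continuous by Proposition 2.1(iii).

*Step 1. Each $Z_w$ is convex, and every $A_i$ is affine on it.* Let $x,x'\in Z_w$. The numbers $\langle A_ix-A_ix',x-x'\rangle$ are nonnegative, and their sum with weights $w_i$ is zero. So they all vanish. Since $0\in Z_w$ and $A_i0=0$, it follows that

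$$\langle A_ix,x\rangle=0,\qquad\langle A_ix,x'\rangle+\langle A_ix',x\rangle=0\qquad\forall x,x'\in Z_w. \tag{2.19}$$

For $0\le t\le1$, put $x_t=(1-t)x+tx'$ and $b_t=(1-t)A_ix+tA_ix'$. For every $v\in H$,

$$\begin{aligned}\langle A_iv-b_t,v-x_t\rangle={}&(1-t)\langle A_iv-A_ix,v-x\rangle+t\langle A_iv-A_ix',v-x'\rangle\\&-t(1-t)\langle A_ix-A_ix',x-x'\rangle\ \ge\ 0.\end{aligned}$$

Proposition 2.1(i), applied to $A_i-b_t$, gives $A_ix_t=b_t$. In particular, $x_t\in Z_w$.

*Step 2. For almost every $w$,*

$$\langle A_ix,x'\rangle=0\qquad\forall x,x'\in Z_w,\quad i=1,\dots,k. \tag{2.20}$$

Let $\mathcal N_i$ be the set of $w$ for which $\langle A_ix,x'\rangle>0$ for some $x,x'\in Z_w$. By (2.19), it suffices to show that each $\mathcal N_i$ is Lebesgue null. The corresponding triples $(w,x,x')$ form the intersection of an open and a closed subset of $\mathbb R^{k+2d}$. So $\mathcal N_i$ is $\sigma$-compact, and hence measurable.

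Suppose that $w'$ is obtained from $w$ by increasing the $i$th coordinate by $t>0$. Let $x\in Z_w$ and $x'\in Z_{w'}$. Then $A_{w'}x-A_{w'}x'=tA_ix$. Monotonicity of $A_{w'}$ and (2.19) give

$$\langle A_ix,x'\rangle\le\langle A_ix,x\rangle=0. \tag{2.21}$$

To each $w\in\mathcal N_i$ assign a pair $(O,O')$ of open balls with rational centers and radii, both meeting $Z_w$, such that $\langle A_ix,x'\rangle>0$ on $O\times O'$. By (2.21), two distinct points of $\mathcal N_i$ on a line parallel to the $i$th axis cannot receive the same pair. So $\mathcal N_i$ meets each such line in a countable set. By Fubini's theorem it is null.

*Step 3. Rank reduction.* Fix $w$ satisfying (2.20), and put $V=\operatorname{span}Z_w$ and $U=V^\perp$. By Step 1, the restriction of $A_i$ to $Z_w$ extends to a linear map $L_i$ on $V$. By (2.20), $L_i$ maps $V$ into $U$.

If $D\cap Z_w=\emptyset$, take $s=0$ and $w^0=w$. Otherwise, the image of $D\cap Z_w$ under $(L_1,\dots,L_k)$ is a nonempty compact convex subset of $U^k$. It does not contain $0$, because $D\cap S(\mathbf A)=\emptyset$. By separation, there are $g_1,\dots,g_k\in U$ such that the functional

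$$\ell(x)=\sum_i\langle g_i,L_ix\rangle,\qquad x\in V, \tag{2.22}$$

is positive on $D\cap Z_w$. Among all $(g_i)\in U^k$ that represent this functional $\ell$, choose one for which $s=\dim\operatorname{span}\{g_1,\dots,g_k\}$ is least. Write $g_i=\sum_{j=1}^sc_{ij}h_j$, where $h_1,\dots,h_s$ is a basis of that span.

Suppose that $s(s+1)/2>\dim V$. Then there is a nonzero symmetric $s\times s$ matrix $\Delta$ with

$$\sum_{i,j,l}c_{ij}\Delta_{jl}\langle h_l,L_ix\rangle=0\qquad\forall x\in V.$$

This matrix has a nonzero real eigenvalue, which we may scale to be $1$. Then $I-\Delta$ is singular, so the vectors $h_j'=h_j-\sum_l\Delta_{jl}h_l$ are linearly dependent. But the vectors $g_i'=\sum_jc_{ij}h'_j$ also represent $\ell$. This contradicts the choice of $s$.

Hence $s(s+1)/2\le\dim V$. Also $s\le\dim U$. Adding these inequalities gives $s(s+3)/2\le d$, that is, $s\le r(d)$.

Put $w^0=w$ and $w^j_i=w_i+\tau c_{ij}$ for $j=1,\dots,s$, with $\tau>0$ so small that all weights are positive. If $x$ lies in every $Z_{w^j}$, then $x\in Z_w$ and $\sum_ic_{ij}L_ix=0$ for each $j\geq1$. So $\ell(x)=0$, and therefore $x\notin D$. $\square$

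**Theorem 2.9.** *Let $H=\mathbb R^d$, and let $m(d,k)$ be the least $m$ for which there is a convergent, norm bounded $m$-point method on $\mathcal M_k$. Then*

$$\min\{k,r(d)\}\le m(d,k)\le\min\{k,r(d)+1\}. \tag{2.23}$$

*The upper bound holds with $C=1$ in Definition* 1.4(iii).

*Proof.* We first prove the lower bound. Put $\nu=\min\{k,r(d)\}$. Suppose that $R$ is a convergent $m$-point method with $m<\nu$, and that it is norm bounded with constant $C$. Since $\nu(\nu+3)/2\le d$, the space $H$ contains a $(\nu,\theta)$-block $(W,e,G_1,\dots,G_\nu)$ with $C\theta<1/2$. Put $G_i=0$ for $\nu<i\le k$, and let $A_ix=G_i(x-e)$.

Then $S(\mathbf A)=e+W^\perp$ and $u^*(\mathbf A)=e$. So there are $\alpha>0$ and $u\in R_\alpha(\mathbf A)$ with $\|u\|>1/2$. Let $\Gamma$ be a witness for $u$. Let $\zeta$ be given by Lemma 2.3(ii) for $E=\operatorname{span}\{P_W(x-e):x\in\Gamma\}$. Since $\zeta\notin E$, there is $a\in W$ with $a\perp E$ and $\langle a,\zeta\rangle=1$. Define

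$$Tx=P_Wx-\langle x,a\rangle\zeta,\qquad A_i'x=T^*G_iT(x-e). \tag{2.24}$$

The operators $T^*G_iT$ are skew, so $\mathbf A'\in\mathcal M_k$. For $x\in\Gamma$ we have $T(x-e)=P_W(x-e)\in E$, and (2.3) gives $A_i'x=A_ix$. Thus $u\in R_\alpha(\mathbf A')$. On the other hand, $T\zeta=0$, so $e-\zeta\in S(\mathbf A')$. It follows that $\|u\|\le C\|e-\zeta\|\le C\theta<1/2$, a contradiction.

We now prove the upper bound. By Theorem 2.2, $k$ points suffice, so it remains to give a method with $m=r(d)+1$ points. Let $u\in R_\alpha(\mathbf A)$ mean that there are weights $w^1,\dots,w^m\in(0,\infty)^k$, a number $\beta>0$, and points $x_1,\dots,x_m$ with mean $u$, such that

$$\begin{gathered}A_{w^j}x_j+\beta^{1/2}(x_j-u)+\beta x_j=0,\qquad j=1,\dots,m,\\ \|x_1-u\|\le\alpha,\qquad\max_i\|A_ix_1\|\le\alpha.\end{gathered} \tag{2.25}$$

This is an $m$-point method, with witness $\{x_1,\dots,x_m\}$.

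Let $\mathbf A$ be consistent, and write $u^*=u^*(\mathbf A)$. The first line of (2.25) is problem (2.1), with parameter $\beta$ and $\mu=1/2$, for the system $(A_{w^1},\dots,A_{w^m})$. The solution set $\bigcap_jZ_{w^j}$ of that system is closed and convex, and it contains $u^*$. Its least-norm element $v$ therefore satisfies

$$\|u^*-v\|^2\le\|u^*\|^2-\|v\|^2. \tag{2.26}$$

By Theorem 2.2(ii), $\|u\|\le\|v\|\le\|u^*\|$. So $R$ is norm bounded with $C=1$.

Let $\alpha_n\to0$ and $u_n\in R_{\alpha_n}(\mathbf A)$. By the second line of (2.25) and continuity, every cluster point of the bounded sequence $(u_n)$ lies in $S(\mathbf A)$. Its norm is at most $\|u^*\|$, so it equals $u^*$. Hence $u_n\to u^*$.

It remains to show that $R_\alpha(\mathbf A)\ne\emptyset$. The weights can be chosen so that $v$ is arbitrarily close to $u^*$. If $u^*=0$, any weights will do. Otherwise, apply Theorem 2.8 to the closed ball with center $0$ and radius $\rho<\|u^*\|$, repeating weights if necessary. This gives $\|v\|>\rho$, and (2.26) shows that $v\to u^*$ as $\rho\uparrow\|u^*\|$.

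Fix weights for which $\max_i\|A_iv\|<\alpha$. By Theorem 2.2, the first line of (2.25) is solvable for each $\beta$, and all the $x_j$ tend to $v$ as $\beta\to0$. So the second line holds for small $\beta$. $\square$

*Remark 2.10.* We do not determine which of the two values in (2.23) is correct. The proof of the lower bound there uses norm boundedness, which is not needed in Theorems 2.4 and 2.6. The weights in (2.25) are among the unknowns, and we make no claim that they can be found efficiently.

*Remark 2.11.* A resolvent value $x=(I+A_i)^{-1}z$ is determined by the relation $x+A_ix=z$, so it counts as one point. Our lower bounds therefore also cover regularized problems written with resolvents or Yosida approximations. They do not cover problems that use derivatives or adjoints, or global minimization of a residual. Nor do they limit the number of evaluations per step of an iteration, such as the inertial algorithm of [1], because the total number of points used by an iteration is unbounded.

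## References

[1] J. K. Kim and N. Buong, "Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 451916, 10 pages, 2010.

[2] N. Buong, "Regularization extragradient method for Lipschitz continuous mappings and inverse strongly-monotone mappings in Hilbert spaces," *Computational Mathematics and Mathematical Physics*, vol. 48, no. 11, 2008.

[3] N. Buong, "Regularization for unconstrained vector optimization of convex functionals in Banach spaces," *Computational Mathematics and Mathematical Physics*, vol. 46, no. 3, pp. 354–360, 2006.

[4] N. Buong, T. T. Huong, and N. T. T. Thuy, "A quasi-residual principle in regularization for a common solution of a system of nonlinear monotone ill-posed equations," *Izvestiya Vysshikh Uchebnykh Zavedenii. Matematika*, no. 3, pp. 55–64, 2016.

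[5] P. K. Anh, N. Buong, and D. V. Hieu, "Parallel methods for regularizing systems of equations involving accretive operators," arXiv:1510.08016.

[6] H. H. Bauschke, R. I. Boţ, W. L. Hare, and W. M. Moursi, "Attouch–Théra duality revisited: paramonotonicity and operator splitting," *Journal of Approximation Theory*, vol. 164, no. 8, pp. 1065–1084, 2012. Numbering as in arXiv:1110.4877.

[7] G. Pierra, "Decomposition through formalization in a product space," *Mathematical Programming*, vol. 28, pp. 96–115, 1984.

[8] M. Haltmeier, A. Leitão, and O. Scherzer, "Regularization of systems of nonlinear ill-posed equations: I. Convergence analysis," arXiv:2011.09893.

[9] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Mathematical Programming*, vol. 182, pp. 233–273, 2020.

[10] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Mathematical Programming*, vol. 201, pp. 231–262, 2023.

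[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, USA, 1983.

[12] G. B. Passty, "The parallel sum of nonlinear monotone operators," *Nonlinear Analysis*, vol. 10, no. 3, pp. 215–227, 1986.

[13] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete & Computational Geometry*, vol. 13, pp. 189–202, 1995.

[14] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Mathematics of Operations Research*, vol. 23, no. 2, pp. 339–358, 1998.

[15] C. de Seguins Pazzis, "Large affine spaces of matrices with rank bounded below," *Linear Algebra and its Applications*, vol. 437, no. 2, pp. 499–518, 2012.

[16] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

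[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, Cham, Switzerland, 2nd edition, 2017.
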